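# Optimal Rates for Monte Carlo with Adaptation at Trouble Points under Polynomial Tails

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive self regenerative sampler adds a mixture component to its proposal at each *trouble point*, a candidate whose importance weight exceeds a fixed threshold. This article determines how accurately any such scheme can integrate bounded functions when the target density on $\mathbb R^d$ is comparable to $(1+|x|)^{-d-\nu}$. Suppose that all components, including the initial one, are normal with bounded covariance. Over all choices of mixture weights and estimators, the minimax root mean square error after $N$ evaluations then has exact order
$$N^{-1/2}+\{N(\log N)^{(d-1)/2}\}^{-\nu/(\nu+d+1)}.$$
Thus the Monte Carlo rate is attainable if and only if $\nu\ge d+1$. We also obtain the exact order for normal components whose widths grow as a sublinear power, and the exact exponent for Student components with more than $\max(1,\nu)$ degrees of freedom. The original sampler, with its suggested weights and a fixed normal kernel, is inconsistent on every run for continuous targets with $\nu<d$. With different weights and a sufficiently large threshold it attains the optimal order.

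**Key Words:** Adaptive method; First-passage percolation; Heavy tails; Independence sampler; Minimax lower bound; Regeneration.

## 1 Introduction

A large importance weight identifies a place where the proposal has too little mass. Sahu and Zhigljavsky (2003) turned this observation into the adaptive self regenerative (ASR) algorithm, which adds a component centred at every candidate with a large weight. They showed that summable mixture weights can enlarge the importance weights by at most a constant factor, and argued from Gilks *et al.* (1998) that averages remain consistent. The incremental mixture sampler of Maire *et al.* (2019) uses the same trigger inside a Metropolis–Hastings algorithm, and a modified version of it is proved to be ergodic.

These results do not say how much adaptation can gain when the initial proposal has tails that are too light. Much of the theory avoids this case through a Doeblin condition (Holden *et al.*, 2009) or a heavy-tailed defensive component (Hesterberg, 1995; Delyon and Portier, 2021). The closest lower bounds we know are those of Brown and Rosenthal (2024) for adaptive MCMC. They rest on a growth condition shared by all available transition kernels. In the present problem, components may eventually lie anywhere, and the obstacle is the time needed to create them.

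In this article we bound that time for an arbitrary target, and show that the bound is attained for targets with polynomial tails. The intuition is as follows. At a trouble point the proposal density is smaller than a fixed multiple of the target density $\pi$. Components of bounded width can therefore advance through the neighbourhood of $x$ only at a speed of about $\pi(x)$. If $\pi(x)$ is of order $|x|^{-d-\nu}$, reaching radius $R$ takes about $R^{d+\nu+1}$ evaluations, and mass of order $R^{-\nu}$ remains unseen.

We make this exact, including the logarithmic factor for normal components. The lower bound permits arbitrary reweighting at every step and an arbitrary estimator. For normal components the upper bound is attained by a version of the ASR with the tempered weights of Maire *et al.* (2019). We also show that the consistency claim for the original ASR does not hold in general.

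Section 2 defines the schemes. Section 3 states the inconsistency result, the speed limit and the minimax rates. Section 4 presents the optimal algorithm, Section 5 gives examples and Section 6 discusses the scope of the results. All theorems are proved in the Appendix.

## 2 Trouble Point Schemes

### 2.1 Description

Let $\pi$ be a density on $\mathbb R^d$, available through evaluations of a non-normalized version $\tilde\pi$. Fix a threshold $H>0$ and put $Z_0=0$. At step $n\ge1$, a *trouble point scheme* draws $Z_n$ from
$$\psi_n(x)=\sum_{j\in J_n}a_{nj}\,\chi_{nj}(x-Z_j)\tag{1}$$
and evaluates $\tilde\pi(Z_n)$. Here
$$T_n=\{x:\tilde\pi(x)>H\psi_n(x)\},\qquad J_n=\{0\}\cup\{1\le j<n:Z_j\in T_j\}.$$
The points $Z_j$, $j\in J_n$, are called *centres*. The weights $a_{nj}\ge0$ sum to one. The weights and the kernels $\chi_{nj}$ may depend in any measurable way on earlier candidates, their target values and auxiliary random numbers. Components may thus be ignored, deleted or reshaped. An *estimator* is any function of the information available after $N$ steps.

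The ASR, with its tuning constants held fixed as in the examples of Sahu and Zhigljavsky (2003), is the following special case. If $Z_n\notin T_n$, it outputs $\xi_n$ copies of $Z_n$, where $\xi_n$ is geometric on $\{0,1,\ldots\}$ with mean $\kappa\tilde\pi(Z_n)/\psi_n(Z_n)$. If $Z_n$ is the $k$th trouble point, it outputs nothing and sets
$$\psi_{n+1}=(1-\epsilon_k)\psi_n+\epsilon_k\chi_k(\cdot-Z_n).\tag{2}$$
The sequence $\epsilon_k\in(0,1)$ is deterministic and summable, and the suggested choice is proportional to $k^{-2}$.

### 2.2 Targets and Kernels

Write $\langle x\rangle=1+|x|$. Let $B(x,\rho)$ denote a closed ball and $B(\rho)=B(0,\rho)$. Fix $\nu>0$ and $A>1$, and put $p=d+\nu$. The class $\mathcal P_\nu$ consists of the measurable functions with
$$\langle x\rangle^{-p}\le\tilde\pi(x)\le A\langle x\rangle^{-p}.$$
For suitable $A$ it contains a multiple of the Student density with $\nu$ degrees of freedom.

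Fix $\Lambda\ge1$ and $0\le\eta<1$. The class $\mathcal G_\eta$ consists of the schemes whose kernels are centred normal densities with covariance matrices
$$\Sigma_{nj}\preceq\Lambda^2\max_{0\le i<n}\langle Z_i\rangle^{2\eta}\,I.\tag{3}$$
Bounded covariance is the case $\eta=0$. The class $\mathcal S_\alpha$ consists of the schemes whose kernels all equal one fixed centred Student density with $\alpha$ degrees of freedom.

Let $I_f=\int f\pi$. The minimax error of a class $\mathcal C$ is
$$e_N(\mathcal C)=\sup_{|f|\le1}\ \inf\ \sup_{\tilde\pi\in\mathcal P_\nu}\{E(\hat I_N-I_f)^2\}^{1/2},$$
where the infimum is over schemes in $\mathcal C$ and estimators $\hat I_N$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the dimension and the other fixed parameters.

## 3 Analysis

### 3.1 Inconsistency of the ASR

**Theorem 1** *Let $\tilde\pi$ be continuous. Run the ASR with normal $\psi_1$ and normal kernels, all of whose covariance eigenvalues lie in a fixed interval $[s_0^2,s^2]$, $s_0>0$.*

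*(i) If $\limsup_{|x|\to\infty}|x|^{-2}\log\pi(x)>-1/(2s^2)$, there is a ball $U$ with $\pi(U)>0$ such that, with positive probability, no output ever falls in $U$.*

*(ii) If $\tilde\pi\in\mathcal P_\nu$, $\epsilon_k=O(k^{-\gamma})$ and $\nu<(\gamma-1)d$, then the output of every run omits a non-empty open set. Hence its empirical distribution does not converge weakly to $\pi$.*

The regeneration argument fails because the ASR discards trouble points, so its tours are not those of a $\pi$-invariant chain. A region that remains troublesome is never represented. One might respond by retaining the trouble points or changing the weights. The lower bounds below apply to all such modifications.

### 3.2 Speed of Exploration

The next result requires no tail or smoothness assumption.

**Theorem 2** *There is a constant $C_d$, depending only on $d$, with the following property. Suppose that $\tilde\pi\le L$ on $\{R<|x|\le R+D\}$, where $R\ge0$. Consider a scheme with normal kernels such that $\Sigma_{nj}\preceq s^2I$ whenever $Z_1,\ldots,Z_{n-1}\in B(R+D)$. If $N\ge2$ and*
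$$D\ge C_d\Big\{N\,\frac LH\,s^{d+1}(\log N)^{(d-1)/2}+s(\log N)^{3/2}\Big\},\tag{4}$$
*then $\Pr(\max_{n\le N}|Z_n|>R+D)\le3N^{-2}$.*

Define
$$\beta=\beta(\eta)=\nu+(d+1)(1-\eta),\qquad R_N=\{N(\log N)^{(d-1)/2}\}^{1/\beta}.$$
Take $D=R$ to be a large multiple of $R_N$, with $L=AR^{-p}$ and $s=\Lambda(1+2R)^\eta$. Then (4) holds. For every scheme in $\mathcal G_\eta$ and every target in $\mathcal P_\nu$, we obtain
$$\Pr\Big(\max_{n\le N}|Z_n|>CR_N\Big)\le3N^{-2}.\tag{5}$$

**Corollary 1** *Let $\tilde\pi\in\mathcal P_\nu$ and let the kernels be normal. Almost surely on the event that (3) holds at all steps for some finite $\Lambda$, there is a random $c>0$ with the following property. For all large $N$, every probability measure supported on $Z_1,\ldots,Z_N$ differs from $\pi$ by at least $cR_N^{-\nu}$ on some ball.*

To see this, fix an integer $\Lambda$ and replace any covariance violating (3) by $I$. Apply (5) and the Borel–Cantelli lemma to the modified scheme, and then take the union over $\Lambda$.

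### 3.3 Optimal Rates

**Theorem 3** *For every $H>0$ and $0\le\eta<1$, as $N\to\infty$,*
$$e_N(\mathcal G_\eta)\asymp N^{-1/2}+\{N(\log N)^{(d-1)/2}\}^{-\nu/\beta(\eta)}.$$
*In particular, $e_N(\mathcal G_\eta)=O(N^{-1/2})$ if and only if $\nu\ge(d+1)(1-\eta)$.*

Student kernels give the same exponent as normal kernels with a particular rate of widening.

**Theorem 4** *Let $\alpha>\max(1,\nu)$ and put $\eta=(d+\nu)/(d+\alpha)$. For every $H>0$,*
$$e_N(\mathcal S_\alpha)=N^{-\min\{1/2,\ \nu/\beta(\eta)\}+o(1)}.$$

In both theorems the lower bound already holds when $f$ is the indicator of the unit ball.

## 4 An Optimal Adaptation

### 4.1 The Algorithm

In (2) the weight of a component depends on how many components preceded it. We let it depend instead on the target value at its centre, through the tempering proposed by Maire *et al.* (2019).

Fix $\eta\in[0,1)$, $\theta\in(d/p,1)$ and $\kappa>0$. Start with $\Psi_1(x)=\exp(-|x|^2/2)$.

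**Algorithm 1:** For $n=1,2,\ldots$:

STEP I: Draw $Z_n$ from $\psi_n=\Psi_n/\int\Psi_n$. Write $w_n=\tilde\pi/\psi_n$.

STEP II: If $w_n(Z_n)>H$, set $\xi_n=0$ and
$$\Psi_{n+1}(x)=\Psi_n(x)+\tilde\pi(Z_n)^\theta\exp\Big\{-\frac{|x-Z_n|^2}{2\langle Z_n\rangle^{2\eta}}\Big\}.$$

STEP III: Otherwise set $\Psi_{n+1}=\Psi_n$ and output $\xi_n$ copies of $Z_n$, where $\xi_n$ is geometric with mean $\kappa w_n(Z_n)$.

This scheme belongs to $\mathcal G_\eta$ and does not use the run length. Its estimator is
$$\bar f_N=\sum_{n\le N}\xi_nf(Z_n)\Big/\sum_{n\le N}\xi_n,\qquad 0/0=0.$$

### 4.2 Theoretical Results

**Theorem 5** *There is $H_0=H_0(d,\nu,A,\eta,\theta)$ such that Algorithm 1 has the following properties for $H\ge H_0$, $\tilde\pi\in\mathcal P_\nu$ and $|f|\le1$. The constants do not depend on $\tilde\pi$ or $f$.*

*(i) We have $\psi_n\ge c\psi_1$ for all $n$, and $\psi_n$ converges pointwise to a random density $\psi_\infty$. For $\rho\ge1$, at most $C\rho^{d(1-\eta)}$ centres ever fall in $B(\rho)$.*

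*(ii) The estimator $\bar f_N$ converges to $I_f$ almost surely, and for $N\ge2$,*
$$\{E(\bar f_N-I_f)^2\}^{1/2}\le C(N^{-1/2}+R_N^{-\nu}).$$

*(iii) If $\nu>(d+1)(1-\eta)$, or if equality holds and $d\ge2$, then $\sqrt N(\bar f_N-I_f)$ converges in distribution to $\sigma G$. Here $G$ is standard normal and independent of*
$$\sigma^2=\int(f-I_f)^2\Big\{\frac1{\kappa\int\tilde\pi}+\frac{2\pi}{\psi_\infty}\Big\}\pi .$$

Part (i) preserves the guarantee that adaptation inflates the weights by at most a constant. Part (iii) recovers the self regenerative variance formula of Sahu and Zhigljavsky (2003), evaluated at the limiting proposal. This holds although the importance weights of every individual $\psi_n$ have infinite variance.

## 5 Examples

### 5.1 Normal Targets

Let $d=1$, let $\psi_1$ and all kernels be standard normal, and let $\tilde\pi$ be the $N(0,v)$ density. If $1<v<2$, the non-adaptive sampler has finite asymptotic variance for every bounded $f$. By Theorem 1(i), the ASR is nevertheless inconsistent with positive probability, whatever the threshold and the summable weights.

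If $v<\min(1,H^{-2})$, the initial importance weights are bounded. However, no proposal exceeds the maximum of the standard normal density. A fixed neighbourhood of the mode is therefore always troublesome and is never output.

### 5.2 Student Targets

For targets with Cauchy tails on the line, the optimal error with bounded normal kernels has order $N^{-1/3}$.

Now take $d=10$ and $\nu=4$. The ASR with a fixed normal kernel and $\epsilon_k\propto k^{-2}$ fails on every run. Algorithm 1 with $\eta=0$ and $H\ge H_0$ attains the optimal order $N^{-4/15}(\log N)^{-6/5}$. The Monte Carlo rate requires $\eta\ge7/11$.

In the same example, a fixed Student proposal has importance weights of finite variance only for $\alpha<8$. With adaptation, Theorem 4 gives exponent $1/2$ for $4<\alpha\le12$, and a smaller exponent for $\alpha>12$.

### 5.3 Estimated Covariance Matrices

Sahu and Zhigljavsky (2003) suggest giving each new normal kernel the empirical covariance of the output so far. Consider a run on which the output averages of $|x|^a$ remain bounded for all $0<a<\nu$. This is necessary for those moments to be estimated consistently.

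For any such $a\le2$, the covariance has trace at most $C\max_{i<n}\langle Z_i\rangle^{2-a}$. Hence (3) holds with $\eta=1-a/2$. By Corollary 1, almost surely on these runs the largest error over balls is at least
$$N^{-\nu'/(\nu'+d+1)-o(1)},\qquad\nu'=\max(\nu,2).$$
Estimating the covariance therefore cannot give the Monte Carlo rate for this error when $d\ge2$ and $\nu<d+1$.

## 6 Discussion

Trouble point adaptation can learn a polynomial tail using only normal components. Its best possible rate is determined by their widths. Once the weights are chosen as in Algorithm 1, further changes to the weights or the estimator can improve the worst-case error only by a constant.

The lower bounds concern schemes of the form (1). They do not cover an additional heavy-tailed defensive component, or centres moved by numerical optimization. Algorithm 1 needs a lower bound on $\nu$ to choose $\theta$, and a sufficiently large threshold. We have not determined the logarithmic factors in Theorem 4, or whether the inequality in Theorem 1(ii) is sharp.

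## Appendix: Theorem Proofs

**Proof of Theorem 1.** Let $x_k$ be the $k$th trouble point, and put
$$\Phi=\psi_1+\sum_k\epsilon_k\chi_k(\cdot-x_k),$$
summing over the adaptations that occur. The kernels are uniformly bounded, so $\Phi$ is continuous. Since $\psi_n\le\Phi$ for all $n$, the open set $\{\tilde\pi>H\Phi\}$ lies in every $T_n$ and is never output.

(i) The hypothesis implies that $\limsup_{|x|\to\infty}\tilde\pi(x)/\psi_n(x)=\infty$ for every $n$. Thus each $T_n$ is open and unbounded. Choose a ball $U$ and $\delta>0$ with $\tilde\pi>H(\psi_1+\delta)$ on $U$.

Choose $K$ so that the terms of $\Phi$ with $k>K$ always sum to less than $\delta/2$. Then choose $\rho$ so that every admissible kernel centred outside $B(\rho)$ is less than $\delta/(2K)$ on $U$. All proposal densities are positive. With positive probability, therefore, $Z_1,\ldots,Z_K$ are all trouble points outside $B(\rho)$. On this event $\tilde\pi>H\Phi$ on $U$.

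(ii) Suppose that $\tilde\pi\le H\Phi$ everywhere. For small $L$, each kernel has mass at most $L$ outside a ball of radius $C\sqrt{\log(1/L)}$. Hence
$$\int\min(\epsilon_k\chi_k,L)\le\min(\epsilon_k,L'),\qquad L'=CL\{\log(1/L)\}^{d/2},$$
and similarly for $\psi_1$. Also, $\tilde\pi/H\ge L$ on a ball of radius $cL^{-1/p}$. Subadditivity of $\min(\cdot,L)$ gives
$$cL^{1-d/p}\le\int\min(\Phi,L)\le L'+\sum_k\min(Ck^{-\gamma},L')\le C(L')^{1-1/\gamma}.$$
Since $p<\gamma d$, this is impossible as $L\to0$. □

For the lower bounds, generate $Z_n$ by selecting a *parent* $j$ with probability $a_{nj}$ and adding a displacement $Y_n\sim\chi_{nj}$ to $Z_j$. Given a region $O$ and $r>0$, call $n$ a *link* if $Z_n\in T_n\cap O$ and $|Y_n|\le r$. A *chain* of length $m$ is a sequence $i_0<\cdots<i_m$ in which each $i_l$, $l\ge1$, is a link with parent $i_{l-1}$. The next lemma uses the path counting argument of first-passage percolation; see Kesten (1986).

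**Lemma A.1** *Suppose that, for all $j<n$, the conditional probability given the past that $n$ is a link with parent $j$ is at most $\lambda$. With probability at least $1-N^{-2}$, every chain with $i_m\le N$ satisfies*
$$m\le e^2\lambda(i_m-i_0)+4\log N+1.$$

**Proof.** Fix $i_0<N$ and $1\le t\le N$, and let $m=\lceil e^2\lambda t+4\log N\rceil$. The probability of a chain of length $m$ starting at $i_0$ and ending by $i_0+t$ is at most
$$\binom tm\lambda^m\le(e\lambda t/m)^m\le N^{-4}.$$
Sum over $i_0$ and $t$. □

If $\tilde\pi\le L$ on $O$ and $g=a_{nj}\chi_{nj}$, a link with parent $j$ requires $g(Y_n)\le\psi_n(Z_n)<L/H$. Its conditional probability is therefore at most
$$\int_{|y|\le r}g(y)\,1\{g(y)\le L/H\}\,dy.\tag{A.1}$$

**Proof of Theorem 2.** By changing the scheme after its first exit from $B(R+D)$, we may assume that the covariance bound always holds. Put $r=s(12\log N+2d)^{1/2}$. A standard normal vector $G$ satisfies $\Pr(|G|^2>t)\le2^{d/2}e^{-t/4}$. Hence all $N$ displacements are at most $r$ in norm, except with probability at most $N^{-2}$.

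If a non-negative smooth function satisfies $-g'(t)\ge tg(t)/s^2$ on $(0,\infty)$, then
$$\int_0^\infty tg(t)1\{g(t)\le L/H\}\,dt\le s^2\int_0^\infty-g'(t)1\{g(t)\le L/H\}\,dt\le\frac{s^2L}H.\tag{A.2}$$

Suppose first that $d\ge2$, and let $O$ be the annulus. Each weighted kernel satisfies this differential inequality along every ray from its centre. In polar coordinates, using $t^{d-1}\le r^{d-2}t$, we see that (A.1) is at most
$$\lambda=\omega_dr^{d-2}s^2L/H,$$
where $\omega_d$ is the area of the unit sphere.

Trace the ancestry of the first candidate outside $B(R+D)$ back to its most recent ancestor in $B(R)$. If all displacements are at most $r$, omitting the final candidate leaves a chain of length $m$ with $(m+1)r>D$. On the event in Lemma A.1 this implies
$$D<r(e^2\lambda N+4\log N+2),$$
which contradicts (4) for large $C_d$.

Now let $d=1$ and $u_n=\max(R,\max_{j\in J_n}Z_j)$. Define $\Delta_n=Z_n-u_n$ if $Z_n\in T_n$ and $u_n<Z_n\le\min(u_n+r,R+D)$, and $\Delta_n=0$ otherwise. No centre lies to the right of $u_n$, so (A.2) applies to $g(t)=\psi_n(u_n+t)$. Thus the conditional mean of $\Delta_n$ is at most $s^2L/H$.

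A first exit to the right, with all displacements at most $r$, requires $\sum_{n\le N}\Delta_n\ge D-r$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality bounds the probability of this event by
$$\exp\{1-D/r+2Ns^2L/(Hr)\}\le N^{-2}.$$
The same argument applies on the left. □

**Lemma A.2** *Let $f$ be the indicator of $B(1)$, and fix a scheme and an estimator. Their worst-case root mean square error over $\mathcal P_\nu$ is at least $cN^{-1/2}$. If $R\ge1$ and $Z_1,\ldots,Z_N\in B(R)$ with probability at least $1/2$ under $\tilde\pi_0=\langle\cdot\rangle^{-p}$, it is also at least $cR^{-\nu}$.*

**Proof.** Both arguments are standard; see Novak (1988) and Tsybakov (2009). Split $B(1)$ into $2N$ cells of equal $\tilde\pi_0$-mass. Multiply $\tilde\pi_0$ on each cell by $1$ or $A$, using independent fair coins. Given the run, at least $N$ coins are unobserved and remain independent and fair. The non-normalized mass $y$ of $B(1)$ therefore has conditional variance at least $c/N$. So does $I_f=y/(y+y_0)$, where $y_0$ is the fixed mass outside $B(1)$, because its derivative is bounded below on the range of $y$.

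For the second claim, multiply $\tilde\pi_0$ by $A$ outside $B(R)$. This changes $I_f$ by at least $cR^{-\nu}$. With common random numbers, the two runs and their estimates coincide with probability at least $1/2$. □

Both upper bounds use the following observation. Suppose that $W_i\ge0$, $|f_i|\le1$ and $F=\sum W_if_i/\sum W_i$, with $0/0=0$. Since $|F-I_f|\le2$, for every $\mu>0$ we have
$$\mu|F-I_f|\le\Big|\sum W_i(f_i-I_f)\Big|+2\Big|\sum W_i-\mu\Big|.\tag{A.3}$$

**Proof of Theorem 5(i).** Put $q=\theta p\in(d,p)$ and $s(x)=\langle x\rangle^\eta$. The term of $\Psi_n$ with centre $x$, including $x=0$, has the form
$$g_x(y)=h_x\exp\{-|y-x|^2/(2s(x)^2)\},\qquad\langle x\rangle^{-q}\le h_x\le A\langle x\rangle^{-q}.$$
We prove by induction that every new centre $y$ satisfies $|y-x|>s(x)/2$ for all earlier centres $x$.

Suppose this holds for the present centres. The function $s$ is 1-Lipschitz, so $s(x)+s(y)<5|x-y|$ for each pair. The balls $B(x,s(x)/5)$ are therefore disjoint. On $B(x,s(x)/2)$ we have $\langle x\rangle/2\le\langle y\rangle\le3\langle x\rangle/2$. Consequently
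$$\sum_xh_x\le\int\Psi_n\le C\sum_x\langle x\rangle^{-q}s(x)^d\le C\int\langle y\rangle^{-q}dy=:b<\infty,\tag{A.4}$$
where $b$ does not depend on $H$. For $y\in B(x,s(x)/2)$,
$$\psi_n(y)\ge e^{-1/8}\langle x\rangle^{-q}/b\ge\tilde\pi(y)/(2^{p+1}Ab).$$
Taking $H_0=2^{p+1}Ab$ completes the induction.

It follows that $\psi_n\ge\Psi_1/b$. Monotone convergence and (A.4) give the limit $\psi_\infty$. Finally, $\langle y\rangle^{-\eta d}$ has integral at least $c$ over each of the disjoint balls. Integrating it over $B(2\rho)$ bounds the number of centres in $B(\rho)$. □

For the remaining parts we divide space into cubes. Let $\rho$ range over powers of two, and put
$$D_\rho=[-\rho,\rho]^d,\qquad S_\rho=D_\rho\setminus D_{\rho/2},\qquad L_\rho=c_1\rho^{-p}.$$
Choose $\delta>0$ with $32d\delta^2=(p-q)/2$. Let $\ell_\rho$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\delta\rho^\eta\sqrt{\log\rho}$.

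Fix a power of two $\rho_0$, large enough that $\ell_\rho\le\rho/4$ and all inequalities below asserted for large $\rho$ hold when $\rho\ge\rho_0$. This choice will not depend on $c_1\le1$. Then choose $c_1\le\min\{1,(2\sqrt d)^{-p}/H\}$ so small that $\Psi_1\ge L_{\rho_0}$ on $D_{\rho_0}$. Since $\psi_n\le\Psi_n$,
$$D_\rho\cap\{\Psi_n<L_\rho\}\subset T_n.\tag{A.5}$$

A *$\rho$-cube* is a cube of the grid $\ell_\rho\mathbb Z^d$ lying in $D_\rho\setminus D_{\rho/4}$, ignoring boundaries. Two such cubes are *adjacent* if they share a face. A $\rho$-cube is *full* at time $n$ if $\Psi_n\ge L_\rho$ on at least half of its volume. Full cubes remain full. We write $|W|$ for the volume of a set $W$.

**Lemma A.3** *Let $\rho\ge\rho_0$, and let $W$ be a $\rho$-cube or the union of two adjacent ones.*

*(a) Once there is a centre in $W$, its cubes are full.*

*(b) If one of its cubes is full at time $n$, then*
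$$L_\rho\,|W\cap T_n|\le C(\log\rho)\,\psi_n(W\cap T_n).$$

**Proof.** Write $L=L_\rho$ and $\ell=\ell_\rho$. For a centre $x\in W$ and $y\in W$, we have $|x-y|\le2\sqrt d\,\ell$ and $s(x)\ge\rho^\eta/4$. Thus, for large $\rho$,
$$g_x(y)\ge(2\sqrt d\rho)^{-q}\rho^{-32d\delta^2}\ge\rho^{-p}\ge L.$$
This proves (a).

For (b), we first bound the gradient at $y\in W$. Put $t^2=4(p+1)\log\rho$. For large $\rho$, any centre with $|y-x|\le ts(x)$ has $\langle x\rangle\ge\rho/8$, since $|y|\ge\rho/4$ and $\eta<1$. Such centres satisfy $|\nabla g_x(y)|\le8t\rho^{-\eta}g_x(y)$.

For the other centres, $s(x)\ge1$ and $ve^{-v^2/2}\le e^{-v^2/4}$ give $|\nabla g_x(y)|\le h_x\rho^{-p-1}$. Summing and using (A.4),
$$|\nabla\Psi_n|\le CL\rho^{-\eta}\sqrt{\log\rho}\quad\text{on }W\cap\{\Psi_n<L\}.$$

Let $u=\min(\Psi_n/L,1)$. The Lipschitz function $1-u^2$ vanishes on at least a quarter of the box $W$. The $L^1$ Poincaré inequality yields
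$$\int_W(1-u^2)\le C\ell\int_W|\nabla(u^2)|\le C\log\rho\int_{W\cap\{u<1\}}u.$$
Since $1\le(1-u^2)+u$, it follows from (A.4) and (A.5) that
$$L\,|W\cap\{u<1\}|\le C\log\rho\int_{W\cap\{u<1\}}\Psi_n\le C(\log\rho)\,\psi_n(W\cap T_n).$$
On the rest of $W\cap T_n$ we have $L\le\Psi_n\le b\psi_n$, which completes the proof. □

Set $t_{\rho_0}=1$. For $\rho>\rho_0$, let $t_\rho$ be the first $n\ge t_{\rho/2}$ at which all $\rho$-cubes in $S_\rho$ are full. Write $\|X\|_2=(EX^2)^{1/2}$.

**Lemma A.4** *For $\rho>\rho_0$,*
$$\|t_\rho-t_{\rho/2}\|_2\le C\rho^\beta(\log\rho)^{-(d-1)/2}.$$

**Proof.** The grids are nested and the levels decrease. Hence all $\rho$-cubes in $S_{\rho/2}$ are full at time $t_{\rho/2}$. Any $\rho$-cube in $S_\rho$ can be joined to one of these by a path of adjacent $\rho$-cubes with $m\le d\rho/\ell_\rho$ steps, obtained by moving coordinates towards zero.

Traverse the path outwards. Let $W$ be the union of its first non-full cube and the preceding cube. By (A.5), $|W\cap T_n|\ge\ell_\rho^d/2$. Lemma A.3 shows that the next draw makes both cubes full with conditional probability at least
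$$\lambda=cL_\rho\ell_\rho^d/\log\rho.$$
The probability that the path is not entirely full after $t$ draws is therefore at most
$$\Pr\{\mathrm{Bin}(t,\lambda)<m\}\le e^{m-\lambda t/2}.$$
A union bound over at most $(2\rho/\ell_\rho)^d$ cubes gives
$$\Pr(t_\rho-t_{\rho/2}>t)\le\exp(C\rho/\ell_\rho-\lambda t/2).$$
The required norm is thus at most $C\rho/(\ell_\rho\lambda)$. This has the stated order because $\beta=p+1-(d+1)\eta$. □

**Proof of Theorem 5(ii) and (iii).** Let $U_N=\sum_{n\le N}\pi(T_n)$. For large $N$, choose a power of two $R\in[R_N,2R_N)$.

We have $\pi\le CL_\rho$ on $S_\rho$, and $\pi\le C\psi_n$ on $D_{\rho_0}$. If $\rho\le R$ and $n\ge t_\rho$, summing Lemma A.3(b) over the cubes of all shells up to $S_\rho$ gives
$$\pi(T_n)\le C(\log R)\,\psi_n(T_n\cap D_R)+C\rho^{-\nu}.$$
Consequently, with $V=\sum_{n\le N}\psi_n(T_n\cap D_R)$,
$$U_N\le CV\log R+C\sum_{\rho_0<\rho\le R}\rho^{-\nu}(t_\rho-t_{\rho/2})+CNR^{-\nu}.$$

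The variable $V$ is the compensator of the number $K$ of trouble points drawn in $D_R$ by time $N$. Part (i) gives $K\le CR^{d(1-\eta)}$. Also $E(K-V)^2\le EK$, so $\|V\|_2\le CR^{d(1-\eta)}$. Lemma A.4 and $\beta-\nu=(d+1)(1-\eta)>0$ now yield
$$\|U_N\|_2\le CR^{\beta-\nu}(\log R)^{-(d-1)/2}+CNR^{-\nu}\le CNR_N^{-\nu}.\tag{A.6}$$

Put $\mu=\kappa\int\tilde\pi$. For bounded $g$, the conditional mean of $\xi_ng(Z_n)$ given the past is $\mu\int_{T_n^c}g\pi$. Its conditional fourth moment is bounded, because the geometric means never exceed $\kappa H$. Thus
$$\sum_{n\le N}\xi_ng(Z_n)=N\mu I_g+M_N(g)+O(U_N),$$
where $M_N(g)$ is a martingale with $\|M_N(g)\|_2\le C\sqrt N$. Taking $g=1$ and $g=f-I_f$ in (A.3) proves the error bound.

By (A.6) and the Borel–Cantelli lemma, $U_N/N\to0$ almost surely along powers of two. Monotonicity of $U_N$ extends this to all $N$. The martingale strong law then gives $N^{-1}\sum\xi_n\to\mu$ and $\bar f_N\to I_f$ almost surely. This proves (ii).

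Under the hypothesis of (iii), (A.6) gives $U_N/\sqrt N\to0$ in probability. For $g=f-I_f$, the conditional variance of the $n$th martingale increment is
$$\mu\int g^2\{1+2\kappa\min(w_n,H)\}\pi+O(\pi(T_n)).$$
We have $w_n\to w_\infty=\tilde\pi/\psi_\infty$. Since $\liminf\pi(T_n)=0$, Fatou's lemma gives $w_\infty\le H$ almost everywhere. The averages of the conditional variances therefore converge almost surely to $\mu^2\sigma^2$.

The fourth moment bound implies the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem with random limiting variance (Hall and Heyde, 1980, Corollary 3.1). It gives $M_N(g)/\sqrt N\Rightarrow\mu\sigma G$, and (iii) follows. □

**Proof of Theorem 3.** The lower bound follows from (5) and Lemma A.2. For the upper bound, apply Theorem 5 with threshold $\max(H,H_0)$. The resulting algorithm is also a scheme with threshold $H$, because trouble points may be given weight zero. □

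**Proof of Theorem 4.** The kernel satisfies $\chi(y)\asymp\langle y\rangle^{-d-\alpha}$, and here $\beta=1+(\alpha-1)\eta$.

*Lower bound.* Let $R^\beta=N(\log N)^2$, $r=R^\eta$ and $O=B(R)^c$. By (A.1), Lemma A.1 applies with $\lambda=Cr^dR^{-p}=Cr^{-\alpha}$.

Let $M$ count the first $N$ displacements that exceed $r$ in norm, and let $X$ be the sum of their norms. Since $\alpha>1$,
$$EM\le CNr^{-\alpha},\qquad EX\le CNr^{1-\alpha}.$$
If a candidate lies outside $B(2R)$, follow its ancestry from its most recent ancestor in $B(R)$. Removing the long displacements and the final step leaves at most $M+1$ chains, whose time intervals do not overlap. On the event in Lemma A.1 we must have
$$R\le X+r+r\{e^2\lambda N+(M+1)(4\log N+1)\}.$$
The right side has expectation at most $C(Nr^{1-\alpha}+r)\log N=o(R)$. By Markov's inequality, all $N$ candidates lie in $B(2R)$ with probability tending to one, uniformly over schemes. Lemma A.2 gives the lower bound.

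*Upper bound.* Fix $\rho\ge1$ and put $r=K\rho^\eta$ for a large constant $K\ge1$. We construct a candidate with a known constant density on $B(\rho)$.

Draw a destination $z$ uniformly in $B(\rho+r)$, and start from the centre $x=0$. While $|z-x|>2r$, draw from $\chi(\cdot-x)$ until a candidate $y$ falls in
$$B\Big(x+2r\frac{z-x}{|z-x|},\ r\Big),$$
and then replace $x$ by $y$. Each move reduces the distance to $z$ by at least $r$. In particular $|y|\le2|z|\le4K\rho$. Moreover $|y-x|\ge r$, so
$$H\chi(y-x)\le CHK^{-d-\alpha}\rho^{-p}<(5K\rho)^{-p}\le\tilde\pi(y)$$
for large $K$, because $\alpha>\nu$. Every new centre is therefore a trouble point.

Once $|z-x|\le2r$, use rejection sampling from $\chi(\cdot-x)$ to obtain a candidate $W$ uniform in $B(z,r)$. Its unconditional density equals $1/|B(\rho+r)|$ throughout $B(\rho)$. The construction involves at most $C\rho^{1-\eta}$ geometric waiting times, each with success probability at least $cr^{-\alpha}$. Each exceeds $Cr^\alpha\log N$ with probability at most $N^{-2}$. If none does, the cost is at most $C\rho^\beta\log N$.

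Choose a power of two $R$ with $R^\beta\asymp N/(\log N)^3$. For $\rho=1,2,4,\ldots,R$, repeat the construction independently $n_\rho=\lceil(R/\rho)^\beta\rceil$ times. For large $N$ there are at most $N$ waiting times. Except with probability at most $1/N$, the total cost is at most $CR^\beta(\log N)^2\le N$. If the budget is exhausted, return zero.

Let $E_1=B(1)$ and $E_\rho=B(\rho)\setminus B(\rho/2)$ for $\rho>1$. For bounded $g$, the variable
$$|B(\rho+r)|\,\tilde\pi(W)g(W)1\{W\in E_\rho\}$$
has mean $\int_{E_\rho}g\tilde\pi$ and absolute value at most $C\rho^{-\nu}$. Average over the repetitions and sum over $\rho$. Without the budget cutoff, this estimates $\int g\tilde\pi$ with bias $O(R^{-\nu})$ and variance at most
$$C\sum_{\rho\le R}\rho^{\beta-2\nu}R^{-\beta}\le C(R^{-\beta}+R^{-2\nu})\log N.$$
Take the ratio of the estimates for $g=f$ and $g=1$, and apply (A.3). The cutoff adds at most $C/N$ to the mean square error, and the result follows. □

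## References

Brown, A. and Rosenthal, J. S. (2024) Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

Delyon, B. and Portier, F. (2021) Safe adaptive importance sampling: a mixture approach. *Annals of Statistics*, **49**, 885–917.

Gilks, W. R., Roberts, G. O. and Sahu, S. K. (1998) Adaptive Markov chain Monte Carlo through regeneration. *Journal of the American Statistical Association*, **93**, 1045–1054.

Hall, P. and Heyde, C. C. (1980) *Martingale Limit Theory and Its Application.* New York: Academic Press.

Hesterberg, T. (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics*, **37**, 185–194.

Holden, L., Hauge, R. and Holden, M. (2009) Adaptive independent Metropolis–Hastings. *Annals of Applied Probability*, **19**, 395–413.

Kesten, H. (1986) Aspects of first passage percolation. *Lecture Notes in Mathematics*, **1180**, 125–264. Berlin: Springer.

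Maire, F., Friel, N., Mira, A. and Raftery, A. E. (2019) Adaptive incremental mixture Markov chain Monte Carlo. *Journal of Computational and Graphical Statistics*, **28**, 790–805. arXiv:1604.08016.

Novak, E. (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Berlin: Springer.

Sahu, S. K. and Zhigljavsky, A. A. (2003) Self-regenerative Markov chain Monte Carlo with adaptation. *Bernoulli*, **9**, 395–422. The ASR is taken from Section 4.1 of the manuscript dated 8 April 2004.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation.* New York: Springer.
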